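# Dimension-Free Off-Policy Evaluation in Discounted MDPs via Moment Matching with Carry-Over

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Jiang (2026) proved a computable, dimension-free error bound for off-policy evaluation that assumes only realizability of $Q^\pi$. It applies to finite-horizon MDPs with i.i.d. trajectories, and they left open both the discounted case and the optimization of weights across time steps. We prove a bound that is always smaller than theirs and also holds for discounted MDPs and adaptively collected data. It requires each weight to be fixed before its transition's outcome is seen. Our main result is that this requirement costs almost nothing. Under a localized concentration condition, a new algorithm matches the best population weight function in a given class, optimized over all time steps jointly, up to a factor $1+\epsilon$. For linear classes we determine, up to logarithms, the sample size from which the dimension-free rate is attainable. Our algorithm attains the rate at that size, while LSTDQ can need nearly $d$ times as many samples.

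## 1 Introduction

Off-policy evaluation (OPE) asks for the return $J(\pi)$ of a policy $\pi$ from data that $\pi$ did not generate. When $Q^\pi$ is modeled by a class $\mathcal F$, error bounds usually grow with the complexity of $\mathcal F$. The Q-MMR method of Li and Jiang (2026) avoids this. It reweights the rewards of $n_{\rm tr}$ trajectories, one level at a time. Their Theorem 1 states that if $Q^\pi\in\mathcal F$, then with probability at least $1-\delta$,

$$
|\hat J-J(\pi)|\le \sum_{h=1}^H\hat{\mathcal L}_h+V\sqrt{\frac{2\log(2(H+1)/\delta)}{n_{\rm tr}}}\;\sum_{h=0}^H\|\hat w_h\|. \tag{1}
$$

Here $\hat{\mathcal L}_h$ is an observed moment-matching loss, $\|\hat w_h\|$ is the root mean square of the level-$h$ weights, and $V$ is the range of returns. Two gaps remain.

- **Discounting.** The proof of (1) needs weights that do not depend on their own next states, which the levels guarantee. A discounted MDP has no levels, and Li and Jiang leave this case open. Even for linear $\mathcal F$ of dimension $d$, the computable discounted bound of Amortila et al. (2026) carries a factor $\sqrt d$.
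- **Dependence on the horizon.** Bound (1) adds up the errors of the levels, so it loses a factor $H$ already for Monte-Carlo weights. The weights are also chosen greedily, which can make them exponentially larger than necessary. Li and Jiang ask whether they can be optimized jointly without a double-sampling problem.

We address both gaps. Theorem 1 strengthens (1) and removes the need for levels. We then give an algorithm, C-MMR, whose weights meet the condition of Theorem 1 in any MDP. Theorem 2 is an oracle inequality for these weights under general function approximation. It gives a *computable* radius of at most $(1+\epsilon)V\sqrt{C\log(2/\delta)/(2n)}$ for $n$ transitions, where $C$ is the population coverage (Corollary 4).

The radius is valid at every sample size. Complexity only determines the sample size from which it is this small. For linear classes that size is $\tilde O(D)$ for a leverage parameter $D$, and Theorem 5 shows that no estimator can lower it by more than logarithmic factors.

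**Table 1.** Statistical terms up to constants. $\hat C$ is the empirical coverage of LSTDQ, and $K$ is the number of rounds in which the weights $w$ are chosen.

| Result | Discounted | $\mathcal F$ | Computable | Statistical term |
|---|---|---|---|---|
| Li and Jiang, Thm. 1 | no | general | yes | $V\sum_h\lVert\hat w_h\rVert\sqrt{\log(H/\delta)/n_{\rm tr}}$ |
| Amortila et al., Thm. 2 | yes | linear | yes | $V\sqrt{\hat C(d+\log(1/\delta))/n}$ |
| Amortila et al., Thm. 1 | yes | linear | no | $V\sqrt{C\log(1/\delta)/n}$ for large $n$; needs $n\gtrsim dD$ by Theorem 5 |
| Theorem 1 | yes | general | yes | $V\lVert w\rVert_2\sqrt{\log(K/\delta)}$ |
| Corollary 4 | yes | as in Prop. 3 | yes | $V\sqrt{C\log(1/\delta)/n}$; from $n=\tilde O(D)$ if linear |

## 2 Preliminaries

**MDPs.** The state and action spaces are finite but arbitrarily large. Write $x=(s,a)$ and $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$. Rewards lie in an interval of length $R_{\max}$ that contains $0$. We treat two models together:

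- discounted MDPs, with $\gamma<1$ and $V=R_{\max}/(1-\gamma)$;
- layered MDPs with levels $0,\dots,H$, with $\gamma=1$, a fixed initial pair $x_0$, $r_0=0$ and $V=HR_{\max}$. All functions vanish after level $H$.

In both, $r+\gamma Q^\pi(s',\pi)$ lies in an interval of length $V$ that contains $0$. The initial state-action distribution $d_0$ is known. With $\nu(f):=\mathbb E_{d_0}f$, we have $J(\pi)=\nu(Q^\pi)$.

**Off-policy evaluation.** We observe transitions $(x_i,r_i,s_i')$, $i\in[n]$, and assume the following throughout.

**Assumption 1 (Realizability).** $Q^\pi\in\mathcal F$.

**Assumption 2 (Sequential data).** There is a filtration $(\mathcal G_i)$ such that $x_i$ is $\mathcal G_{i-1}$-measurable and $(r_i,s_i')$ is $\mathcal G_i$-measurable. Given $\mathcal G_{i-1}$, the pair $(r_i,s'_i)$ is drawn from the MDP at $x_i$.

Assumption 2 covers i.i.d. transitions, adaptively generated data in time order, and i.i.d. trajectories listed level by level. In the layered model, $\mathcal F$ is the product of the level classes, with $f(x_0)$ free over the range of returns. Outside Theorem 1 we assume $F_{\max}:=\sup_{f\in\mathcal F}\|f\|_\infty<\infty$.

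**Reweighting.** For a transition, let $\Delta f=f(x)-\gamma f(s',\pi)$, written $\Delta_if$ for the $i$-th one. For a linear functional $\tau$, let $\|\tau\|_{\mathcal F}=\sup_{f\in\mathcal F}|\tau(f)|$. A vector $w\in\mathbb R^n$ defines an estimate and a matching loss:

$$
\hat J=\sum_iw_ir_i,\qquad \hat{\mathcal L}(w)=\Big\|\nu-\sum_iw_i\Delta_i\Big\|_{\mathcal F}.
$$

We call $w$ *predictable* if each $w_i$ is $\mathcal G_{i-1}$-measurable. We assume $\|\nu\|_{\mathcal F}>0$, since otherwise $J(\pi)=0$.

**Linear classes.** $\mathcal F$ is linear if it consists of the functions $\phi^\top\theta$ with $\theta$ in a bounded set that spans $\mathbb R^d$. Let $\Sigma=\mathbb E[\phi\phi^\top]$ and $A=\mathbb E[\phi(\Delta\phi)^\top]$ under the data distribution, and let $\phi_0=\mathbb E_{d_0}\phi$. LSTDQ uses the weights $w_i=\phi_0^\top\hat A^{-1}\phi(x_i)/n$, where $\hat A$ is the sample version of $A$. These have zero matching loss but are not predictable.

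**Math notation.** $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms.

## 3 Algorithm and Analyses

The algorithm searches for weight functions in $\mathcal U=\operatorname{span}\mathcal W$, where $\mathcal W$ is any closed, convex, symmetric class. Let $|u|_{\mathcal W}=\inf\{t>0:u\in t\mathcal W\}$, which is zero when $\mathcal W$ is a linear space. The choice of $\mathcal W$ affects the size of the error bound but never its validity.

Split the data, in order, into $B=1+T+R$ batches $I_0,\dots,I_{T+R}$ of equal size $m=n/B$. For $u\in\mathcal U$, define

$$
(M_ku)(f)=\frac1m\sum_{i\in I_k}u(x_i)\Delta_if,\qquad \|u\|_k^2=\frac1m\sum_{i\in I_k}u(x_i)^2,\qquad N_k(u)=\max\{\|u\|_k,|u|_{\mathcal W}\}.
$$

The cost of matching a functional $\tau$ on batch $0$ is

$$
\Gamma_0(\tau)=\min_{u\in\mathcal U}\sqrt{\|\tau-M_0u\|_{\mathcal F}^2+\lambda^2N_0(u)^2}. \tag{2}
$$

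The minimum is attained, because the objective is coercive modulo the kernel of $N_0$. For the same reason $\Gamma_0(\nu)>0$.

> **Algorithm 1: C-MMR (Moment-Matched Reweighting with Carry-over)**
>
> **Input:** data, $\pi$, classes $\mathcal F$ and $\mathcal W$, penalty $\lambda>0$, integers $T,R$, level $\delta$.
>
> 1. Set $e_0=0$, $g=\Gamma_0(\nu)/(\lambda\sqrt n)$, and $w_i=0$ for $i\in I_0$.
> 2. For $k=1,\dots,T+R$:
>    - Form the target $\tau_k=e_{k-1}+\mathbf 1\{k\le T\}\,\nu/T$.
>    - Let $u_k$ attain the minimum in (2) for $\tau_k$.
>    - Set $w_i=u_k(x_i)/m$ for $i\in I_k$.
>    - Record the carry-over $e_k=M_0u_k-M_ku_k$.
>
> **Output:** $\hat J=\sum_iw_ir_i$ and $\ \mathrm{Rad}=\hat{\mathcal L}(w)+\frac V2\big(g+\|w\|_2^2/g\big)\sqrt{\log(2/\delta)/2}$.

**Algorithm intuition.** Fitting a weight function on one batch and using it on another makes the weights predictable. It also leaves a mismatch $e_k$, whose size grows with the complexity of $\mathcal F$. Plain data splitting therefore only moves the dimension into the matching loss.

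However, $e_k$ is observed, so we can add it to the target of the next batch. The mismatches then telescope:

$$
\nu-\sum_iw_i\Delta_i=\sum_{k=1}^{T+R}(\tau_k-M_0u_k)+e_{T+R}. \tag{3}
$$

Only the last mismatch survives. The final $R$ batches receive no share of $\nu$ and serve to shrink it geometrically.

### 3.1 Finite-Sample Guarantee

Let $\zeta_i=r_i-\Delta_iQ^\pi$ be the Bellman noise. As in Li and Jiang's analysis,

$$
\hat J-J(\pi)=\sum_iw_i\zeta_i-\Big(\nu-\sum_iw_i\Delta_i\Big)(Q^\pi),
\qquad\text{so}\qquad
|\hat J-J(\pi)|\le\hat{\mathcal L}(w)+\Big|\sum_iw_i\zeta_i\Big|. \tag{4}
$$

For predictable weights the last sum is a martingale, and we bound it as a whole. Say that $w$ is *chosen in $K$ rounds* if $[n]$ splits into $K$ fixed consecutive blocks such that all $(x_i,w_i)$ in a block starting at index $j$ are $\mathcal G_{j-1}$-measurable. Every predictable $w$ qualifies with $K=n$.

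**Theorem 1.** *Let $w$ be predictable and chosen in $K$ rounds. Each of the following holds with probability at least $1-\delta$.*

*(i)* $\ |\hat J-J(\pi)|\le\hat{\mathcal L}(w)+V\|w\|_2\sqrt{\log(2K/\delta)}$.

*(ii) With $\ell=\log(3K/\delta)$ and $\hat S=\max\big\{0,\ \sup_{f\in\mathcal F}\sum_i|w_i|\big[(r_i+\gamma f(s_i',\pi))^2-f(x_i)^2\big]\big\}$,*

$$|\hat J-J(\pi)|\le\hat{\mathcal L}(w)+4\sqrt{\|w\|_\infty\hat S\,\ell}+13V\|w\|_\infty\ell .$$

*(iii) For the weights of Algorithm 1, $|\hat J-J(\pi)|\le\mathrm{Rad}$.*

The proof is in Appendix B.

**Comparison with (1).** List the trajectories level by level and put $w=\hat w/n_{\rm tr}$, so that $K=H+1$. Grouping the terms of $\hat{\mathcal L}(w)$ by level gives $\hat{\mathcal L}(w)\le\sum_h\hat{\mathcal L}_h$. The statistical term in (i) becomes

$$V\sqrt{\frac{\log(2(H+1)/\delta)}{n_{\rm tr}}}\ \Big(\sum_h\|\hat w_h\|^2\Big)^{1/2}.$$

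On every dataset this is smaller than the term in (1), by a factor between $\sqrt2$ and $\sqrt{2(H+1)}$.

**Removing the horizon.** Part (ii) can gain a further factor of order $\sqrt H$. Suppose rewards and weights are nonnegative and $\mathcal F$ is $[0,V]$-valued. Jensen's inequality gives $(r+\gamma f(s',\pi))^2\le3Vr+\gamma(f^2)(s',\pi)$. Hence $\hat S$ is at most $3V\hat J$ plus the matching loss of the class $\{f^2:f\in\mathcal F\}$.

For Monte-Carlo weights on trajectories of a deterministic $\pi$, both matching losses vanish. Then (ii) gives $7V\sqrt{\ell/n_{\rm tr}}+13V\ell/n_{\rm tr}$, while (1) is of order $HV\sqrt{\ell/n_{\rm tr}}$.

### 3.2 Connection to Existing Methods

Problem (2) is a penalized form of minimax weight learning (Uehara et al., 2020), with a signed target in place of the initial distribution.

Now take $\mathcal F$ linear, $\mathcal W=\operatorname{span}\mathcal F$ and $\lambda\to0$. Let $\hat A_k$ and $\hat b_k$ be the batch averages of $\phi(\Delta\phi)^\top$ and $\phi r$, with $\hat A_0$ invertible. Viewing functionals as vectors, $u_k=\tau_k^\top\hat A_0^{-1}\phi$ and $e_k^\top=\tau_k^\top(I-\hat A_0^{-1}\hat A_k)$. Unrolling gives

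$$
\hat J=\frac1T\sum_{k=1}^T\phi_0^\top\theta_k,\qquad\theta_k=\theta_{k+1}+\hat A_0^{-1}(\hat b_k-\hat A_k\theta_{k+1}),\qquad\theta_{T+R+1}=0 .
$$

So where Q-MMR reduces to fitted-Q evaluation, C-MMR reduces to preconditioned mini-batch TD with iterate averaging (Polyak and Juditsky, 1992), run through the batches in reverse.

### 3.3 Computational Efficiency

Each of the $T+R$ steps solves the convex problem (2). A subgradient needs linear optimization over $\pm\mathcal F$, as in Q-MMR, and a subgradient of $|\cdot|_{\mathcal W}$. If $\mathcal F$ is an ellipsoid and $\mathcal W$ is a linear space, every step is a ridge regression with the same matrix.

## 4 Understanding the Learned Weights

Theorem 1 shows that $\mathrm{Rad}$ is valid. We now ask how small it is and how many samples that takes.

Fix a reference distribution $\mu$ over transitions. Define $M$, $\|\cdot\|$, $N$ and $\Gamma$ like $M_0$, $\|\cdot\|_0$, $N_0$ and $\Gamma_0$, with $\mathbb E_\mu$ in place of the batch average.

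**Definition 1 (Population loss and coverage).** Let $\mathcal L(u)=\|\nu-Mu\|_{\mathcal F}$ and $C=\inf\{N(u)^2:u\in\mathcal U,\ \mathcal L(u)=0\}$.

We have $N(u)=\|u\|$ whenever $u/\|u\|\in\mathcal W$. For linear $\mathcal F$ with $\mathcal W=\operatorname{span}\mathcal F$ and $A$ invertible, $C=\phi_0^\top A^{-1}\Sigma A^{-\top}\phi_0$. This is the feature-dynamics coverage of Amortila et al. (2026), without their normalizing factor $(1-\gamma)^2$.

### 4.1 Oracle Inequality and Data-independent Guarantee

Concentration is needed only for those functions that the weight class can barely distinguish from zero. Let $\bar{\mathcal F}$ be the closed convex hull of $\mathcal F\cup-\mathcal F$, and put

$$\mathcal F_\lambda=\{f\in\bar{\mathcal F}:(Mu)(f)\le\lambda N(u)\text{ for all }u\in\mathcal U\}.$$

**Definition 2 (Regular batch).** Batch $k$ is $\epsilon$-regular if, for all $u\in\mathcal U$ and $f\in\mathcal F_\lambda$,

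$$\big|\|u\|_k^2-\|u\|^2\big|\le\epsilon N(u)^2,\qquad|(M_ku-Mu)(f)|\le\epsilon\lambda N(u).$$

**Theorem 2 (Oracle inequality).** *Let $0<\epsilon\le1/20$, $R\ge\log(1+2F_{\max}/\lambda)$ and $T\ge(R+1)/\epsilon$. If all batches are $\epsilon$-regular, the weights of Algorithm 1 satisfy*

$$
\sqrt{\hat{\mathcal L}(w)^2+\lambda^2n\|w\|_2^2}\ \le\ (1+12\epsilon)\min_{u\in\mathcal U}\sqrt{\mathcal L(u)^2+\lambda^2N(u)^2}\ =\ (1+12\epsilon)\,\Gamma(\nu).
$$

*Moreover, $\mathrm{Rad}\le(1+20\epsilon)(1+\eta/\lambda)\,\Gamma(\nu)$, where $\eta=V\sqrt{\log(2/\delta)/(2n)}$.*

The left side contains the empirical matching loss and the right side the population loss, with no additive complexity term. The statement is deterministic, and it assumes neither Bellman completeness nor that exact matching is possible. For example, $\lambda=\eta$ gives $\mathrm{Rad}\le4\min_u\{\mathcal L(u)+\eta N(u)\}$.

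We next give two sufficient conditions for regularity. The first uses a leverage parameter.

**Definition 3 (Bellman leverage).** Let $\mathcal W$ be a linear space. Put $\kappa=\sup\{u(x)^2:\|u\|\le1,\ x\in\operatorname{supp}\mu\}$ and $\|f\|_\sharp=\sup\{(Mu)(f):\|u\|\le1\}$, with $u$ ranging over $\mathcal W$. Let $D$ be the least number at least $\kappa$ such that

$$\max\big\{\|\Delta f\|^2_{L^\infty(\mu)},\ \kappa\|\Delta f\|_{L^2(\mu)}^2\big\}\le D\|f\|_\sharp^2\quad\text{for all }f\in\operatorname{span}\mathcal F .$$

Take $\mathcal F$ linear and $\mathcal W=\operatorname{span}\mathcal F$. If $\gamma=0$, then $D=\kappa$ is the usual leverage. If $\|\Sigma^{-1/2}\phi\|_2^2\lesssim d$ everywhere and the next-state features have second moment $O(\Sigma)$, then $D\lesssim d/\sigma_{\min}^2(\Sigma^{-1/2}A\Sigma^{-1/2})$.

**Proposition 3.** *Let $\epsilon\le1$. In either case below, all batches are $\epsilon$-regular with probability at least $1-\delta$.*

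*(a) Linear weight classes. Each batch consists of $m_0$ i.i.d. trajectories of a common length, possibly one. The distribution $\mu$ is that of a uniformly chosen transition, and $m_0\ge4D\epsilon^{-2}\log(4\kappa B/\delta)$.*

*(b) General classes. The transitions are i.i.d. from $\mu$, and:*

- *the functions in $\mathcal W_1=\{u\in\mathcal U:N(u)\le1\}$ are bounded by $W_{\max}\ge1$;*
- *for some $\Lambda\ge1$ and $p\in(0,2)$, the classes $\bar{\mathcal F}/F_{\max}$ and $\mathcal W_1/W_{\max}$ have $L^2(Q)$ log-covering numbers at most $\Lambda t^{-p}$, for every distribution $Q$ and scale $t\le1$;*
- *for some $\omega\in(0,1)$, $\|\Delta f\|_{L^2(\mu)}\le\omega F_{\max}$ on $\mathcal F_\lambda$;*
- *with $\ell=\log(2B/\delta)$ and a constant $c_p>0$ depending only on $p$,*

$$
W_{\max}^2\sqrt{\frac{\Lambda\ell}m}\le c_p\epsilon,\qquad W_{\max}F_{\max}\Big(\sqrt{\frac{\Lambda\ell\,\omega^{2-p}}m}+\frac{\Lambda\ell\,\omega^{-p}}m\Big)\le c_p\epsilon\lambda .
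$$

**Corollary 4 (Random-design bound).** *Let $\epsilon\le1/20$ and $\lambda=\epsilon\eta$, and take the smallest $R,T$ allowed by Theorem 2, so that $B\lesssim\epsilon^{-1}\log(2+F_{\max}/\lambda)$. In either case of Proposition 3, with probability at least $1-2\delta$,*

$$|\hat J-J(\pi)|\le\mathrm{Rad}\le(1+22\epsilon)\,V\sqrt{\frac{C\log(2/\delta)}{2n}} .$$

In case (a), $\tilde O(D/\epsilon^3)$ trajectories suffice.

Case (b) goes beyond the random-design analysis of Li and Jiang, whose leverage assumption bounds the dimension of $\operatorname{span}\mathcal F$. Suppose $\sup_{f\in\mathcal F_\lambda}\|\Delta f\|_{L^2(\mu)}$ decays like some positive power of $\lambda$. Take $\omega$ to be the larger of $m^{-1/4}$ and this supremum divided by $F_{\max}$. Both displayed conditions then hold once $n$ exceeds a polynomial in the remaining parameters, whatever the dimension of the span.

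Such decay does not need completeness. Suppose $\bar{\mathcal F}\subseteq F_{\max}\mathcal W$, and $\gamma\|f(s',\pi)\|_{L^2(\mu)}\le\gamma'\|f\|$ on $\bar{\mathcal F}$ for some $\gamma'<1$. Taking $u=f$ in the definition of $\mathcal F_\lambda$ gives $(1-\gamma')\|f\|^2\le\lambda F_{\max}$. Hence $\|\Delta f\|_{L^2(\mu)}\le2\sqrt{\lambda F_{\max}/(1-\gamma')}$.

### 4.2 Implications for Finite-Horizon MDPs

In a layered MDP, let each batch consist of whole trajectories. Predictability then comes from the order of the batches, so (2) may optimize all levels at once. This answers Li and Jiang's question on joint optimization.

The gain can be exponential. In their appendix on stability, they construct a linear instance whose greedy population weights have second moment $\Omega(4^h)$ at level $h$. At those weights, (1) is at least of order $2^HV/\sqrt{n_{\rm tr}}$. On the same instance, with $\mathcal W$ the space of all functions, Corollary 4 gives

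$$\mathrm{Rad}\lesssim V\sqrt{H\log(2/\delta)/n_{\rm tr}}$$

from $n_{\rm tr}=\tilde O(H)$ trajectories on (Appendix C.3).

### 4.3 Sharpness of the Sample-Size Requirement

In this subsection, a *linear problem* has i.i.d. transitions, a realizable linear $\mathcal F$ of dimension $d$, $\mathcal W=\operatorname{span}\mathcal F$, $\gamma=F_{\max}=1/2$, and rewards in $[-1/2,1/2]$.

**Theorem 5.** *There are absolute constants $c_1,c_2>0$ such that the following hold for all $d\ge c_1$.*

*(i) Let $n\ge c_1d\log d$. There is a family of linear problems with $C\le1$ and $D\le c_1n\log d$, sharing $\phi,\mathcal F,\pi,d_0$ and the distribution of $x$, with this property. Every estimator has error at least $c_2\sqrt{d/(n\log d)}$ with probability at least $1/3$ on some member.*

*(ii) For every $D\ge36d$ there is a linear problem with leverage $D$ and $C=1$ with this property. For each $n\ge c_1D\log d$, with probability at least $0.9$, the LSTDQ weights satisfy $\hat{\mathcal L}(w)=0$ and $n\|w\|_2^2\le8$, and yet*

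$$\hat J_{\rm LSTDQ}-J(\pi)\ge\frac{\sqrt{dD}}{36\,n}-\frac{19}{\sqrt n}.$$

Consider linear problems with $C\le1$ and leverage at most $D$, at constant confidence. For $d\log d\lesssim n\lesssim D/\log d$, every estimator loses a factor $\sqrt{d/\log d}$ over $n^{-1/2}$. For $n\gtrsim D\log^2D$, C-MMR attains and certifies an error of $O(n^{-1/2})$. LSTDQ does not reach that rate until $n\gtrsim dD$.

Part (ii) at $n\asymp D\log d$ also shows that Theorem 1 fails by a factor $\sqrt{d/\log d}$ for the LSTDQ weights. A sharper analysis of LSTDQ therefore could not have given the discounted result.

## 5 Limitations and Future Work

Theorem 1 holds for adaptively collected data, but we verify regularity, and hence that the radius is small, only for independent trajectories or transitions. In Proposition 3(b), the entropy condition excludes very rich classes, and $\omega$ must be small, which is an identifiability requirement. Theorem 5(i) shows that realizability and coverage alone cannot replace it.

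The lower bounds concern linear classes and leave logarithmic gaps. We have not optimized the factor $\epsilon^{-3}$.

## A Other Related Works

**Reweighting.** The use of (4) with concentration at $Q^\pi$ alone is due to Li and Jiang (2026), who also name data splitting as a possible route to the discounted case. Objective (2) and its dual follow the literature on balancing weights (Kallus, 2018; Hirshberg and Wager, 2021). The closest precedent for the carry-over is Deshpande et al. (2018), who choose predictable weights that cancel a running bias in adaptive linear regression. Repeated bias correction also underlies higher-order influence functions (Robins et al., 2008).

**Discounted guarantees.** Feng et al. (2021) give computable intervals for dependent data. Their statistical term is an RKHS norm of the weight function times $\sup_x\sqrt{k(x,x)}$, which is at least $\sqrt d\,\|u\|$ for a whitened linear kernel. Uehara et al. (2021) obtain first-order efficiency under completeness conditions, and van der Laan and Kallus (2026) assume a realizable occupancy ratio. Their finite-sample bounds contain complexity terms. Xia et al. (2024) bound the instrumental-variable estimator with a dimension-dependent second-order term and observe such a term in simulations. Theorem 5(ii) proves that one is present for LSTDQ.

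**Proof techniques.** Summation by parts for martingales with monotone scales appears in Ivgi et al. (2023). Theorem 1(ii) is a sample version of the total-variance argument used, for example, by Lattimore and Hutter (2012). Theorem 5(i) uses moment-matched priors, as in Wu and Yang (2019) and Zeng et al. (2024).

## B Proofs for Section 3

Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal G_{i-1}]$, let $k(i)$ be the round containing $i$, and set $0/0=0$.

**Lemma 6.** *Let $0=\beta_0\le\beta_1\le\dots\le\beta_K$, with $\beta_k$ known at the start of round $k$. Let $Z_i$ be $\mathcal G_i$-measurable and zero when $\beta_{k(i)}=0$, and suppose $\mathbb E_i\exp(Z_i/\beta_{k(i)})\le1$. Then $\sum_iZ_i\le\beta_K\ell$ with probability at least $1-Ke^{-\ell}$.*

*Proof.* Let $S_k=\sum_{i:k(i)\ge k}Z_i/\beta_{k(i)}$. The tower rule gives $\mathbb Ee^{S_k}\le1$. So with probability at least $1-Ke^{-\ell}$, all $S_k\le\ell$. On that event,
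$$\sum_iZ_i=\sum_k(\beta_k-\beta_{k-1})S_k\le\beta_K\ell.\qquad\blacksquare$$

We also use that for $0=v_0\le v_1\le\dots\le v_K$,

$$\sum_k\frac{v_k-v_{k-1}}{\sqrt{v_k}}\le2\sum_k(\sqrt{v_k}-\sqrt{v_{k-1}})=2\sqrt{v_K}. \tag{5}$$

**Proof of Theorem 1.** By (4), it suffices to bound $|\sum_iw_i\zeta_i|$. Put $Y_i=r_i+\gamma Q^\pi(s_i',\pi)$. Then $\mathbb E_iY_i=Q^\pi(x_i)$ and $\zeta_i=Y_i-\mathbb E_iY_i$. By Hoeffding's lemma, for predictable $\beta>0$,

$$Z_i=\pm w_i\zeta_i-\frac{V^2w_i^2}{8\beta}\quad\text{satisfies}\quad\mathbb E_ie^{Z_i/\beta}\le1. \tag{6}$$

*(i)* Let $\ell=\log(2K/\delta)$, $v_k=\sum_{k(i)\le k}w_i^2$ and $\beta_k=\frac V2\sqrt{v_k/\ell}$. Apply Lemma 6 to (6) with both signs, and use (5):

$$\Big|\sum_iw_i\zeta_i\Big|\le\beta_K\ell+\frac{V\sqrt\ell}4\sum_k\frac{v_k-v_{k-1}}{\sqrt{v_k}}\le V\sqrt{v_K\ell}.$$

*(iii)* Let $\ell=\log(2/\delta)$ and use the single scale $\beta=Vg/\sqrt{8\ell}$. It is known after batch $0$, where all weights vanish. By (6) and Markov's inequality, with probability at least $1-\delta$,

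$$\Big|\sum_iw_i\zeta_i\Big|\le\beta\ell+\frac{V^2\|w\|_2^2}{8\beta}=\frac V2\Big(g+\frac{\|w\|_2^2}g\Big)\sqrt{\ell/2}.$$

*(ii)* Let $\sigma_i^2=\mathbb E_i\zeta_i^2$, $v_k=\sum_{k(i)\le k}w_i^2\sigma_i^2$, $b_k=\max_{k(i)\le k}|w_i|$ and $P=\sum_i|w_i|\sigma_i^2$. We have $e^x\le1+x+x^2$ for $x\le1$. So Lemma 6 applies to $Z_i=X_i-\mathbb E_iX_i^2/\beta_{k(i)}$ whenever $\mathbb E_iX_i=0$ and $|X_i|\le\beta_{k(i)}$. We use it three times.

First take $X_i=\pm w_i\zeta_i$ and $\beta_k=\sqrt{2v_k/\ell}+Vb_k$. With (5), this gives

$$\Big|\sum_iw_i\zeta_i\Big|\le\sqrt{8v_K\ell}+Vb_K\ell. \tag{7}$$

Next take $X_i=|w_i|(\mathbb E_iY_i^2-Y_i^2)$ and $\beta_k=8V^2b_k$. Since $|Y_i|\le V$,
$$\mathbb E_iX_i^2\le w_i^2\,\mathbb E_i\big(Y_i^2-Q^\pi(x_i)^2\big)^2\le4V^2w_i^2\sigma_i^2 .$$
Hence $\sum_iX_i\le P/2+8V^2b_K\ell$. On the other hand, $\mathbb E_iY_i^2=\sigma_i^2+Q^\pi(x_i)^2$ and $Q^\pi\in\mathcal F$ give $\sum_iX_i\ge P-\hat S$.

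Therefore $v_K\le b_KP\le2b_K\hat S+16V^2b_K^2\ell$. Substituting into (7) and using $\sqrt{128}+1\le13$ proves (ii). $\blacksquare$

## C Proofs for Section 4

### C.1 Proof of Theorem 2 and Corollary 4

Let $\Phi(\tau,u)$ and $\Phi_0(\tau,u)$ be the objectives that define $\Gamma(\tau)$ and $\Gamma_0(\tau)$. They are seminorms in $(\tau,u)$, so $\Gamma$ and $\Gamma_0$ are seminorms. Put $\rho=(1+\epsilon)/(1-\epsilon)$.

Regularity gives $(1-\epsilon)N\le N_k\le(1+\epsilon)N$. Also $\|Mu\|_{\mathcal F}\le2F_{\max}N(u)$, so

$$\Gamma_0(\tau)\le\|\tau\|_{\mathcal F}\le(1+2F_{\max}/\lambda)\,\Gamma(\tau). \tag{8}$$

**Step 1: sampling errors are cheap to match.** The set $\bar{\mathcal F}$ is convex and compact. For any functional $e$, the minimax theorem gives

$$\Gamma(e)\le\inf_u\max_{f\in\bar{\mathcal F}}\big\{e(f)-(Mu)(f)+\lambda N(u)\big\}=\max_{f\in\mathcal F_\lambda}e(f).$$

Indeed, $\inf_u\{\lambda N(u)-(Mu)(f)\}$ is $0$ on $\mathcal F_\lambda$ and $-\infty$ elsewhere. By regularity,

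$$\Gamma(M_ku-Mu)\le\epsilon\lambda N(u)\quad\text{for all }k,u. \tag{9}$$

**Step 2: $\Gamma_0$ and $\Gamma$ are comparable.** Let $\varrho$ be the least constant with $\Gamma_0\le\varrho\Gamma$. It is finite by (8). For any $\tau$ and $u$, (9) gives

$$\Gamma_0(\tau)\le\Gamma_0(\tau+M_0u-Mu)+\Gamma_0(Mu-M_0u)\le(1+\epsilon)\Phi(\tau,u)+\varrho\epsilon\,\Phi(\tau,u).$$

The first term was bounded by inserting $u$ into (2). Minimizing over $u$ yields $\varrho\le1+\epsilon+\varrho\epsilon$, so $\varrho\le\rho$. In the other direction,

$$\Gamma(\tau)\le\Gamma(\tau+Mu-M_0u)+\epsilon\lambda N(u)\le\frac{1+\epsilon}{1-\epsilon}\,\Phi_0(\tau,u).$$

Thus $\Gamma/\rho\le\Gamma_0\le\rho\Gamma$.

**Step 3: the carry-over contracts.** Let $b_k=\|\tau_k-M_0u_k\|_{\mathcal F}$ and $c_k=\Gamma_0(\tau_k)$, so that $c_k^2=b_k^2+\lambda^2N_0(u_k)^2$. Applying (9) to batches $0$ and $k$,

$$\rho\,\Gamma(e_k)\le2\rho\epsilon\lambda N(u_k)\le\frac{2\rho\epsilon}{1-\epsilon}\,c_k\le3\epsilon c_k .$$

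With $c_0=0$, Step 2 now gives $c_k\le3\epsilon c_{k-1}+\mathbf 1\{k\le T\}\rho\,\Gamma(\nu)/T$. Therefore

$$c_k\le\bar c:=\frac{\rho\,\Gamma(\nu)}{T(1-3\epsilon)}\quad(k\le T),\qquad c_{T+j}\le(3\epsilon)^j\bar c ,$$

and $\sum_kc_k^2\le(T+1)\bar c^2\le B\bar c^2$.

**Step 4: summing up.** We have $n\|w\|_2^2=B\sum_k\|u_k\|_k^2$ and $\|u_k\|_k\le\rho N_0(u_k)$. By Cauchy–Schwarz,

$$\Big(\sum_kb_k\Big)^2+\lambda^2n\|w\|_2^2\le B\rho^2\sum_kc_k^2\le(\rho B\bar c)^2 .$$

By (8), the choice of $R$, the inequality $3\epsilon\le1/e$, and $T\ge20$,

$$\|e_{T+R}\|_{\mathcal F}\le(1+2F_{\max}/\lambda)(3\epsilon)^{R+1}\bar c\le3\epsilon\bar c\le\epsilon\,\Gamma(\nu).$$

Identity (3) gives $\hat{\mathcal L}(w)\le\sum_kb_k+\|e_{T+R}\|_{\mathcal F}$. Since $B\le(1+\epsilon)T$,

$$\sqrt{\hat{\mathcal L}(w)^2+\lambda^2n\|w\|_2^2}\le\Big(\frac{\rho^2(1+\epsilon)}{1-3\epsilon}+\epsilon\Big)\Gamma(\nu).$$

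The factor is convex in $\epsilon$, equals $1$ at $0$, and is below $1.6$ at $1/20$. So it is at most $1+12\epsilon$, which proves the first claim.

For the radius, put $G=\Gamma(\nu)/(\lambda\sqrt n)$. Then $G/\rho\le g\le\rho G$ and $\|w\|_2\le(1+12\epsilon)G$. By the same convexity argument,

$$\tfrac12\big(g+\|w\|_2^2/g\big)\le\rho(1+12\epsilon+72\epsilon^2)G\le(1+20\epsilon)G .$$

Together with $\hat{\mathcal L}(w)\le(1+12\epsilon)\Gamma(\nu)$, this proves the second claim.

Corollary 4 follows from Theorem 1(iii), Proposition 3, the bound $\Gamma(\nu)\le\lambda\sqrt C$, and $(1+20\epsilon)(1+\epsilon)\le1+22\epsilon$. $\blacksquare$

### C.2 Proof of Proposition 3

*(a)* Let $z(x)\in\mathbb R^q$ list an $L^2(\mu)$-orthonormal basis of $\mathcal U$ modulo null functions. On the support of $\mu$ we have $\|z\|_2^2\le\kappa$, so $q\le\kappa$. Put $v(f)=\mathbb E_\mu[z\Delta f]$, which satisfies $\|v(f)\|_2=\|f\|_\sharp$.

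By Definition 3, at each transition in the support, $\Delta f$ is a linear function of $v(f)$ with norm at most $\sqrt D$. So $\Delta f=y^\top v(f)$ on $\operatorname{span}\mathcal F$, for a random vector $y$ in the range of $v$ with

$$\|y\|_2^2\le D,\qquad\mathbb E_\mu[yy^\top]\preceq(D/\kappa)I .$$

Here $N(u)=\|u\|$, and $\|v(f)\|_2\le\lambda$ on $\mathcal F_\lambda$. So a batch is regular if its averages of $zz^\top$ and $zy^\top$ are within $\epsilon$ of their means in operator norm.

Both choices $X\in\{zz^\top,zy^\top\}$ satisfy $\|X\|\le D$, $\mathbb E[XX^\top]\preceq DI$ and $\mathbb E[X^\top X]\preceq DI$. By Jensen's inequality, so do their averages along a trajectory.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) concerns independent centered $q\times q$ matrices of norm at most $L$ whose sum has both matrix variances at most $\sigma^2$. It states that the sum has norm at least $t$ with probability at most $2q\exp(-t^2/(2\sigma^2+2Lt/3))$. Take $L=2D$, $\sigma^2=m_0D$ and $t=m_0\epsilon$. Each deviation then has probability at most $2\kappa e^{-m_0\epsilon^2/(4D)}$, and a union bound over $2B$ events finishes the proof.

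*(b)* Let $\mathcal H$ be a class bounded by $1$ with $\mathbb Eh^2<\omega^2<1$ for all $h\in\mathcal H$. Let $\Xi$ be the supremum over $\mathcal H$ of the absolute difference between an $m$-sample average and the mean. With $\mathcal N$ denoting covering numbers, put
$$\mathcal J=\sup_Q\int_0^\omega\sqrt{1+\log\mathcal N(t,\mathcal H,L^2(Q))}\,dt .$$
We use two results:

- $\mathbb E\Xi\lesssim\mathcal J/\sqrt m+\mathcal J^2/(\omega^2m)$ (van der Vaart and Wellner, 2011, Theorem 2.1);
- $\Xi\lesssim\mathbb E\Xi+\omega\sqrt{\ell/m}+\ell/m$ with probability at least $1-e^{-\ell}$ (Bousquet, 2002).

If the log-covering numbers are $\lesssim\Lambda t^{-p}$, these give, up to a constant depending on $p$,

$$\Xi\lesssim\sqrt{\Lambda\ell\,\omega^{2-p}/m}+\Lambda\ell\,\omega^{-p}/m. \tag{10}$$

Apply (10) to $\{u\Delta f/(2W_{\max}F_{\max}):u\in\mathcal W_1,\ f\in\mathcal F_\lambda\}$, whose $L^2(\mu)$ radius is at most $\omega/2$. To check its entropy, note that $\|\Delta f\|_{L^2(Q)}\le2\|f\|_{L^2(\bar Q)}$, where $\bar Q$ is the equal mixture of the laws of $x$ and of $(s',a')$ with $a'\sim\pi$. Products of covers of two classes bounded by $1$ cover the product class at twice the scale. This gives the second inequality of Definition 2.

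Applying (10) to $\{u^2/(2W_{\max}^2):u\in\mathcal W_1\}$, with $3/4$ in place of $\omega$, gives the first. A union bound over $2B$ events and homogeneity in $u$ finish the proof. $\blacksquare$

### C.3 The example of Section 4.2

In Li and Jiang's instance, $H\ge2$, and a label $s\in\{1,2,3\}$ is drawn uniformly at level $1$ and never changes. The data use action $0$ and $\pi$ uses action $1$. With $q_0=(1,-2,0)$ and $q=(1,-1,0)$, the features are $(1,(1+2a)q_0(s))$ at level $1$ and $(1,(1+a)q(s))$ at later levels.

Let $u/(H+1)$ equal $(3,3,-3)$ at level $1$ and $1$ at all other levels. This is their alternative weight sequence, and direct substitution gives $\mathcal L(u)=0$. Hence $C\le(H+1)(H+9)$, while $n=(H+1)n_{\rm tr}$.

It remains to bound $D$. Here $\kappa=3(H+1)$ and $\|f\|_\sharp=\|\mathbb E[\Delta f\mid x]\|$. Given $x$, the value $\Delta f$ is random only at level $0$. Its fluctuation there is $O(|\beta|)$, where $\beta$ is the coefficient of $q_0$ in $f$.

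At level $1$, $\Delta f$ is a combination of the linearly independent vectors $\mathbf 1,q_0,q$, with coefficient $\beta$ on $q_0$. So $|\beta|$ is at most a constant times the largest value of $|\Delta f|$ at level $1$. It follows that $\|\Delta f\|_{L^2(\mu)}\lesssim\|f\|_\sharp$ and $\|\Delta f\|_{L^\infty(\mu)}\lesssim\sqrt\kappa\,\|f\|_\sharp$. Thus $D\lesssim H$, and Corollary 4 gives the claim. $\blacksquare$

### C.4 Proof of Theorem 5

**Construction.** States are pairs $(j,z)\in[d]\times\{\pm1\}$, and $\pi$ always takes action $1$. The data use a uniform state and action $0$. The parameters are $b\in(0,1/2]$, strengths $0<|\alpha_j|\le1/2$, and signs $t_j\in\{\pm1\}$. Put $\theta_j^\star=t_j/8$. All rewards are $\pm1/2$.

- Action $0$ moves to $(j,z')$ with $\mathbb Ez'=(1-\alpha_j)z/2$. Its reward is independent of $z'$ and has mean $\alpha_j\theta^\star_jz$. Its feature is $z\mathbf e_j$.
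- Action $1$ moves to a uniform state and has reward $4\theta^\star_jz$. Its feature is $4z\mathbf e_j$.

The Bellman equation gives $Q^\pi((j,z),1)=4\theta^\star_jz$ and
$$Q^\pi((j,z),0)=\alpha_j\theta^\star_jz+(1-\alpha_j)\theta^\star_jz=\theta^\star_jz .$$
So $Q^\pi\in\mathcal F=\{\phi^\top\theta:\|\theta\|_\infty\le1/8\}$. Under $d_0$, the index $j$ is uniform, $z$ is independent with mean $b/4$, and the action is $1$. Then $J(\pi)=\frac b{8d}\sum_jt_j$.

For $f=\phi^\top\theta$ we have $\Delta f=\theta_j(z-2z')$ and $\mathbb E[\Delta f\mid x]=\alpha_j\theta_jz$. The exact matching weight is $bz/\alpha_j$. Also $\kappa=d$ and $\|f\|_\sharp^2=\frac1d\sum_j\alpha_j^2\theta_j^2$. The largest value of $|z-2z'|$ is $3$, so

$$C=\frac1d\sum_j\frac{b^2}{\alpha_j^2},\qquad D=\frac{9d}{\min_j\alpha_j^2}. \tag{11}$$

Let $n_j$ be the number of samples with index $j$. In both parts, Chernoff's bound shows that for $c_1$ large, all $n_j$ lie in $[n/(2d),2n/d]$ with probability at least $0.99$. Call such a design $(x_i)_i$ *balanced*.

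**Lemma 7.** *For every $k\ge1$ there is a finitely supported law of $(y,t)$ with $1/(2k)\le|y|\le1$ and $t\in\{\pm1\}$, such that $\mathbb Et\ge1/3$ and $\mathbb E[ty^q]=0$ for $q=1,\dots,k$.*

*Proof.* Let $F_k(\vartheta)=\sum_{|l|<k}(1-|l|/k)e^{il\vartheta}\ge0$ be the Fejér kernel. The de la Vallée Poussin kernel $G=2F_{2k}-F_k$ has degree below $2k$, and its Fourier coefficients equal $1$ for $|l|\le k$.

Averaging over the nodes $\vartheta_l=(2l-1)\pi/(4k)$, $l\in[4k]$, gives the exact mean of any trigonometric polynomial of degree below $4k$. So the numbers $p_l=G(\vartheta_l)/(4k)$ satisfy
$$\sum_l|p_l|\le3,\qquad\sum_lp_l\sin^q\vartheta_l=\mathbf 1\{q=0\}\quad(0\le q\le k).$$
Also $|\sin\vartheta_l|\ge\sin(\pi/(4k))\ge1/(2k)$. Draw $l$ with probability proportional to $|p_l|$, and set $(y,t)=(\sin\vartheta_l,\operatorname{sign}p_l)$. $\blacksquare$

**Proof of (i).** Put

$$k=\lceil\log_2(100d)\rceil,\qquad\bar n=2n/d,\qquad\bar\alpha^2=\frac k{2e\bar n},\qquad b=\frac{\bar\alpha}{2k}=\sqrt{\frac d{16ekn}} .$$

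For $c_1$ large, $\bar\alpha\le1/2$. Under prior $+$, the pairs $(\alpha_j,t_j)$ are i.i.d. copies of $(\alpha,t)=(\bar\alpha y,t)$ from Lemma 7. Prior $-$ flips every $t_j$. By (11), every instance has $C\le1$ and $D\le144ekn$. By Hoeffding's inequality, $\pm J(\pi)\ge b/48$ under prior $\pm$ with probability at least $1-e^{-d/72}\ge0.99$.

We now bound the total variation distance between the two laws of the data. The design has the same law under both. Given a balanced design, the $d$ groups of outcomes are independent. Relative to the law $\mathbb P_0$ with $\alpha_j=0$, group $j$ has likelihood ratio

$$L_{\alpha,t}=\prod_i(1+\alpha h_i)\big(1+\alpha t\,(2r_iz_i)/4\big),$$

where $h_i=-1/3$ if $z_i'=z_i$ and $h_i=1$ otherwise. Under $\mathbb P_0$, the variables $h_i$ and $2r_iz_i$ are independent and centered, with variances $1/3$ and $1$. Thus

$$\mathbb E_0[L_{\alpha,t}L_{\alpha',t'}]=(1+\alpha\alpha'/3)^{n_j}(1+tt'\alpha\alpha'/16)^{n_j}.$$

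Write
$$(1+x/3)^{n_j}\big[(1+x/16)^{n_j}-(1-x/16)^{n_j}\big]=\sum_{q\ge1}g_qx^q,$$
where $0\le g_q\le2(\bar n/2)^q/q!$. Let $U=\mathbb E_{\alpha,t}[L_{\alpha,t}-L_{\alpha,-t}]$. By Lemma 7 and $q!\ge(q/e)^q$,

$$\mathbb E_0U^2=2\sum_{q\ge1}g_q\big(\mathbb E[t\alpha^q]\big)^2\le4\sum_{q>k}\Big(\frac{e\bar n\bar\alpha^2}{2q}\Big)^q\le4\sum_{q>k}4^{-q}=\tfrac43\,4^{-k}.$$

Each group therefore contributes total variation $\frac12\mathbb E_0|U|\le2^{-k}$. Including unbalanced designs, the total is at most $d2^{-k}+0.01\le0.02$.

So every estimator satisfies $\mathbb P_+(\hat J\le0)+\mathbb P_-(\hat J>0)\ge0.98$. Under one of the priors, and hence on some instance, $|\hat J-J(\pi)|\ge b/48$ with probability at least $0.48$. $\blacksquare$

**Proof of (ii).** Take $t_j=1$ and $\alpha_j=b=3\sqrt{d/D}$ for all $j$. By (11), $C=1$ and the leverage is $D$. Let $\hat\alpha_j$ and $\hat r_j$ be the averages of $1-2zz'$ and $zr$ in group $j$, and put $\xi_j=\hat\alpha_j/b-1$. The matrix $\hat A$ is diagonal, and a sample in group $j$ has LSTDQ weight $z_i/(d\,n_j(1+\xi_j))$. Thus

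$$\hat J-J(\pi)=\frac b{8d}\sum_j\Big(\frac1{1+\xi_j}-1\Big)+\frac1d\sum_j\frac{\hat r_j-b/8}{1+\xi_j}. \tag{12}$$

Condition on a balanced design and put $v=d/(nb^2)$. The $\xi_j$ are independent and centered. The bounded variable $1-2zz'$ has variance in $[3,4]$, so $\mathbb E\xi_j^2\in[1.5v,8v]$ and $\mathbb E\xi_j^4\lesssim v^2$. For $c_1$ large, each of the following events has probability at least $0.99$:

- $\max_j|\xi_j|\le1/2$, by Hoeffding's inequality and $n\ge c_1D\log d$;
- $\frac1d\sum_j\xi_j^2\ge v$, by Chebyshev's inequality and $d\ge c_1$;
- $|\frac1d\sum_j\xi_j|\le29/(b\sqrt n)$, by Chebyshev's inequality.

On the first event, $n\|w\|_2^2\le8$. Condition also on the next states. The last sum in (12) is then centered with variance at most $\|w\|_2^2/4\le2/n$, so it exceeds $-15/\sqrt n$ with probability at least $0.99$.

Finally, $\frac1{1+\xi}-1\ge-\xi+\frac23\xi^2$ for $|\xi|\le1/2$. With probability at least $0.95$ overall,

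$$\hat J-J(\pi)\ge\frac{bv}{12}-\frac{19}{\sqrt n}=\frac{\sqrt{dD}}{36\,n}-\frac{19}{\sqrt n}.\qquad\blacksquare$$
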